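# A Short Proof of the Regret Bound for Sparse Reward Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret bound of Drappo et al. (2025) for their goal-conditioned Hierarchical Reinforcement Learning algorithm, GHRL. We show that it follows from two union bounds: one ensures that every high-level plan ends at the goal, and the other bounds the probability that a plan fails. The proof needs neither a high-level optimism lemma nor a performance difference lemma, and it improves the constant 2 in the bound to 1. Like the original derivation, it counts every sub-goal chosen in a plan. The original text also admits a reading that counts only executed sub-goals. We show that the statement is false under that reading, and prove a corrected version.

## 1 INTRODUCTION

This work concerns Hierarchical Reinforcement Learning (HRL) in finite-horizon Markov Decision Processes (MDPs) where the only reward is for reaching a goal. In this setting, the GHRL algorithm of Drappo et al. (2025) plans a sequence of sub-goals using the estimates of an optimistic low-level learner. Their main theorem bounds its regret by the total low-level regret plus twice a term that measures how often optimal low-level policies fail.

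Their proof first transfers optimism to the high level by a backward induction with a correction term. It then applies a performance difference lemma and bounds the two resulting sums separately. We observe that neither tool is needed. The optimal value is at most 1, so the regret of an episode is at most the probability of missing the goal. If the plan leads to the goal, the agent can miss it only by failing a sub-goal. Optimism serves only to keep the planner's weights positive, which forces the plan to lead to the goal.

Our main result is this proof, which gives the theorem under the same assumptions and with a better constant (Theorem 4.1). We also resolve an ambiguity about sub-goals that are planned but never attempted. If they are left out of the count, the original inequality can fail with probability 1/2 (Proposition 4.2). A version with a constant factor and an additive logarithmic term does hold (Theorem 4.3). The proof of Theorem 4.1 does not use these two results.

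## 2 RELATED WORK

Regret in HRL has been studied with fixed options (Fruit and Lazaric, 2017) and with both levels learned (Wen et al., 2020; Drappo et al., 2024). The model, algorithm and theorem considered here are due to Drappo et al. (2025), as is the step of splitting a failure probability into low-level regret and optimal failure probability. We know of no proof of their theorem other than the one in their Appendices D and E. Jonsson et al. (2026) treat a broader class of problems, but bound the sample complexity of a different algorithm.

The ingredients of our argument are standard. Lower bounds on task success in terms of sub-task success probabilities appear in compositional RL (Jothimurugan et al., 2021; Neary et al., 2022). Maximising a product of optimistic estimates, with feedback that stops at the first failure, is the approach of Kveton et al. (2015) to combinatorial cascading bandits. Their Lemma 2 contains the elementary product inequality we use. For Theorem 4.3, we weight each step by its probability of being executed, as Wang and Chen (2017) do, and we use the second-moment argument for lower tails found in Maurer (2003). All the steps we need are proved below.

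## 3 PROBLEM SETTING

This section recalls the hierarchical model (Sec. 3.1), the algorithm (Sec. 3.2) and the notions of regret (Sec. 3.3) of Drappo et al. (2025).

### 3.1 Hierarchical MDP

The high-level MDP has a finite state space $\mathcal S_h$, an initial state $s_1$ and an absorbing goal $s_h^g$. Each $u\in\mathcal S_h$ is associated with a low-level MDP $M_{l,\phi(u)}$, where $\phi(u)\in[L]$. The MDP $M_{l,i}$ has a set $\mathcal E_i$ of absorbing sub-goals and a set $\mathcal S_{l,i,1}$ of states in which a low-level episode can start. We write $A_h=\sum_{i=1}^L|\mathcal E_i|$.

A *call* is a triple $c=(i,e,s)$ with $e\in\mathcal E_i$ and $s\in\mathcal S_{l,i,1}$. To execute it, the low-level policy $\nu$ is run in $M_{l,i}$ from $s$, with target $e$, for one episode of horizon $H_l$. The call *succeeds* if this episode ends in $e$. Since the reward is sparse, the low-level value $V^\nu(c)$ is the probability of success. By the Markov property, this remains true conditionally on everything before the call. With $\nu^*$ an optimal low-level policy, we write

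$$
V^*(c)=V^{\nu^*}(c),\qquad q(i,e)=\max_{s\in\mathcal S_{l,i,1}}\big(1-V^*(i,e,s)\big).
$$

In the original notation, $q(i,e)=\max_s\mathbb P(\neg\mathrm{end}_{\nu^*}(i,e,s))$.

A high-level episode starts from a fixed state and consists of $n=H_h-1$ calls, whose sub-goals are chosen by a high-level policy $\mu$. Completing sub-goal $e$ in state $u$ leads to a known high-level state $\psi(u,e)$ and determines where the next call starts. Waiting at the goal is treated as a call that always succeeds. The value $V_h^{(\nu,\mu)}(s_1)$ is the probability of finishing in $s_h^g$. Nothing below depends on what happens after a failed call.

**Definition 1.** *A plan is a sequence of $n$ calls in which the first is made at the initial state, and each later one is made at the state reached when its predecessor succeeds. A plan is complete if the success of all its calls leaves the agent in $s_h^g$.*

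The assumptions of Drappo et al. (2025) provide the following.

**Assumption 1:** Each sub-goal can be reached within the low-level horizon, that is, $V^*(c)>0$ for every call $c$.

**Assumption 2:** A complete plan exists.

**Assumption 3:** The dynamics are time-homogeneous.

### 3.2 The GHRL Algorithm

At the start of episode $k\in[K]$, a low-level algorithm $\mathfrak B$ uses the past data to produce a policy $\nu_k$ and estimates $\tilde V_k(c)$.

**Definition 2.** *The algorithm $\mathfrak B$ is $(1-\beta)$-optimistic if, for each $k$ and each pair $(i,e)$, with probability at least $1-\beta$ we have $\tilde V_k(i,e,s)\ge V^*(i,e,s)$ for all $s$.*

GHRL gives the transition from $u$ to $\psi(u,e)$ the weight

$$
w_k(u,e)=\min\{\tilde V_k(\phi(u),e,s),\,1\},
$$

where $s$ is a starting state of $M_{l,\phi(u)}$. Our proofs hold whichever starting state is used. All other transitions get weight zero. The algorithm then computes

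$$
W_{n+1}(u)=\mathbb I\{u=s_h^g\},\qquad W_t(u)=\max_{e\in\mathcal E_{\phi(u)}}w_k(u,e)\,W_{t+1}(\psi(u,e)), \tag{1}
$$

and $\mu_k$ picks a maximiser at each stage, with ties broken arbitrarily. Following $\mu_k$ and $\psi$ from $s_1$ gives $\mathrm{Plan}_k=(c_{k,1},\dots,c_{k,n})$. These calls are executed in order with $\nu_k$, up to and including the first failure.

### 3.3 Learning in a Hierarchical MDP

**Regret.** With $V_h^*$ the value of the best hierarchical policy, the regret of GHRL is

$$
R^h=\sum_{k=1}^K\Big(V_h^*(s_1)-V_h^{(\nu,\mu)_k}(s_1)\Big).
$$

Let $N(i,e)$ be the number of counted calls $c_{k,j}$ of the form $(i,e,\cdot)$. The low-level regret $R^l_{\mathfrak B}((M_{l,i},e),N(i,e))$ is the sum of $V^*(c_{k,j})-V^{\nu_k}(c_{k,j})$ over those calls. We abbreviate

$$
R^l=\sum_{i=1}^L\sum_{e\in\mathcal E_i}R^l_{\mathfrak B}\big((M_{l,i},e),N(i,e)\big),\qquad \Gamma=\sum_{i=1}^L\sum_{e\in\mathcal E_i}N(i,e)\,q(i,e).
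$$

Theorem 4.1 of Drappo et al. (2025) states that, for $\beta=\delta/(KA_h)$, with probability at least $1-\delta$,

$$
R^h\le R^l+2\Gamma. \tag{2}
$$

**Counting calls.** The *planned count* includes every call of every plan. The *executed count* omits the calls that follow a failure. The original statement counts the sub-goals chosen by $\mu_k$. Its proof, in Eqs. (38)–(39) and (43)–(44), equates sums over whole plans with sums of $N(i,e)$ terms per pair, which requires the planned count. However, the comment on its Eq. (39) describes the executed count. We therefore treat both.

## 4 MAIN RESULT

We first state the main theorem, which implies Eq. (2) because $\Gamma\ge0$. We then turn to the executed count. Assumptions 1–3 are in force throughout.

**Theorem 4.1.** *Let $\delta\in[0,1]$ and $\beta=\delta/(KA_h)$, and use the planned count. For every hierarchical decomposition and every $(1-\beta)$-optimistic $\mathfrak B$, with probability at least $1-\delta$,*

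$$
R^h\le\sum_{i=1}^L\sum_{e\in\mathcal E_i}\Big(R^l_{\mathfrak B}\big((M_{l,i},e),N(i,e)\big)+N(i,e)\,q(i,e)\Big)=R^l+\Gamma. \tag{3}
$$

The proof has two steps. Optimism makes all the weights positive, so the planner selects a complete plan (Appendix A). The regret of a complete plan is at most the sum of the failure probabilities of its calls, and these add up to at most $R^l+\Gamma$ (Appendix B).

With the executed count, an early failure can hide a poor policy later in the plan. That policy still lowers the high-level value, but it no longer contributes to $R^l$.

**Proposition 4.2.** *Use the executed count. For every $K\ge1$ and $\varepsilon\in(0,1)$, there are a hierarchical MDP and an always optimistic low-level regret minimiser such that*

$$
R^h=K,\qquad\Gamma=0,\qquad R^l=\varepsilon K+Y,\quad Y\sim\mathrm{Binomial}(K,1-\varepsilon).
$$

*In particular, for $\varepsilon=1/2$ and odd $K$, Eq. (2) fails with probability $1/2$.*

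The example, given in Appendix C, rules out Eq. (2) for the executed count at any $\delta<1/2$. The following guarantees hold instead.

**Theorem 4.3.** *Let $\delta\in(0,1]$ and $\beta=\delta/(KA_h)$, let $\mathfrak B$ be $(1-\beta)$-optimistic, and use the executed count.*

*(i) We have $\mathbb E[R^h]\le\mathbb E[R^l+\Gamma]+\delta$.*

*(ii) If the dynamics and policies are deterministic, then Eq. (3) holds with probability at least $1-\delta$.*

*(iii) For every fixed $\lambda\in(0,1)$, with probability at least $1-\delta$,*

$$
R^h\le\frac{R^l+\Gamma}{1-\lambda}+\frac{\ln(2/\delta)}{\lambda(1-\lambda)}+1. \tag{4}
$$

The proof is in Appendix D.

## 5 DISCUSSION

**Why high-level optimism can be dropped.** Lemma D.1 of Drappo et al. (2025) bounds $V_h^*(s_1)$ by the optimistic value of the plan plus $\sum_j(1-V^*(c_{k,j}))$. Suppose that the estimates are optimistic and are read at the starting states of the planned calls. Then this upper bound is at least

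$$
\prod_jV^*(c_{k,j})+\sum_j\big(1-V^*(c_{k,j})\big)\ge1.
$$

Replacing the lemma by $V_h^*(s_1)\le1$ therefore loses nothing. It also removes the correction term, which is the source of the second copy of $\Gamma$ in Eq. (2).

**Using low-level guarantees.** A guarantee for $\mathfrak B$ normally concerns the episodes that it actually plays, so it should be combined with Theorem 4.3. Suppose that each low-level regret is at most $C\sqrt{N(i,e)}$. The Cauchy–Schwarz step in Corollary 4.2 of Drappo et al. (2025) gives $R^l\le C\sqrt{A_hKH_h}$. Eq. (4) with $\lambda=1/2$ then yields

$$
R^h\le2C\sqrt{A_hKH_h}+2\Gamma+4\ln(2/\delta)+1.
$$

The correction thus preserves the rate. Moreover, Eq. (4) with $\lambda=1/4$ implies Eq. (2) itself whenever $\Gamma\ge R^l/2+8\ln(2/\delta)+3/2$.

**Both changes in Eq. (4) are needed.** Take $\varepsilon=1/2$ in Proposition 4.2. By the central limit theorem, $R^h-R^l=K/2-Y$ exceeds any fixed constant with probability tending to $1/2$. So for $\delta<1/2$, no additive term depending only on $\delta$ allows the coefficient of $R^l$ to remain 1.

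Now fix any coefficient $C\ge1$ and take $\varepsilon=1/(2C)$. With probability $(2C)^{-K}$ we have $Y=0$, and then $R^h-CR^l=K/2$. For small $\delta$, choosing the largest $K$ with $(2C)^{-K}>\delta$ shows that an additive term of order $\ln(1/\delta)$ is also necessary.

## 6 CONCLUSION

The regret bound for GHRL rests on two facts: the planner selects a plan that leads to the goal, and such a plan fails only when one of its calls fails. These facts give a short proof and a better constant. When only executed calls are counted, the same decomposition gives a bound in expectation, and a second-moment estimate gives one with high probability.

## References

Drappo, G., Metelli, A. M., and Restelli, M. (2024). A provably efficient option-based algorithm for both high-level and low-level learning. *Reinforcement Learning Journal*, 2:819–839.

Drappo, G., Robert, A., Restelli, M., Faisal, A. A., Metelli, A. M., and Pike-Burke, C. (2025). Efficient exploitation of hierarchical structure in sparse reward reinforcement learning. In *International Conference on Artificial Intelligence and Statistics*, PMLR 258:2269–2277.

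Fruit, R. and Lazaric, A. (2017). Exploration-exploitation in MDPs with options. In *International Conference on Artificial Intelligence and Statistics*, pages 576–584.

Jonsson, A., Kaufmann, E., Tedeschi, G., and Steccanella, L. (2026). Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294.

Jothimurugan, K., Bansal, S., Bastani, O., and Alur, R. (2021). Compositional reinforcement learning from logical specifications. *Advances in Neural Information Processing Systems*, 34.

Kveton, B., Wen, Z., Ashkan, A., and Szepesvári, C. (2015). Combinatorial cascading bandits. *Advances in Neural Information Processing Systems*, 28.

Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), Article 15.

Neary, C., Verginis, C., Cubuktepe, M., and Topcu, U. (2022). Verifiable and compositional reinforcement learning systems. In *International Conference on Automated Planning and Scheduling*. arXiv:2106.05864.

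Wang, Q. and Chen, W. (2017). Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *Advances in Neural Information Processing Systems*, 30.

Wen, Z., Precup, D., Ibrahimi, M., Barreto, A., Van Roy, B., and Singh, S. (2020). On efficiency in hierarchical reinforcement learning. *Advances in Neural Information Processing Systems*, 33:6708–6718.

## A OPTIMISM

This section contains our only use of optimism.

**Lemma A.1.** *If $\mathfrak B$ is $(1-\beta)$-optimistic, then each $\mathrm{Plan}_k$ is complete with probability at least $1-A_h\beta$.*

*Proof.* By a union bound over the $A_h$ pairs $(i,e)$, with probability at least $1-A_h\beta$ we have $\tilde V_k(c)\ge V^*(c)$ for all calls $c$. All the weights are then positive, by Assumption 1. By Eq. (1), $\mathrm{Plan}_k$ maximises a score that equals the product of the weights for a complete plan and zero for any other plan. A complete plan exists by Assumption 2, and its score is positive. Hence $\mathrm{Plan}_k$ is complete. □

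## B PROOF OF THEOREM 4.1

*Proof.* By Lemma A.1, all $K$ plans are complete with probability at least $1-KA_h\beta=1-\delta$. On this event,

$$
\begin{align}
R^h&\le\sum_{k=1}^K\Big(1-\prod_{j=1}^nV^{\nu_k}(c_{k,j})\Big) \tag{5}\\
&\le\sum_{k,j}\big(1-V^{\nu_k}(c_{k,j})\big) \tag{6}\\
&=\sum_{k,j}\big(V^*(c_{k,j})-V^{\nu_k}(c_{k,j})\big)+\sum_{k,j}\big(1-V^*(c_{k,j})\big)\;\le\;R^l+\Gamma. \tag{7}
\end{align}
$$

Eq. (5) holds because $V_h^*(s_1)\le1$, and because a complete plan reaches the goal whenever all its calls succeed, which has probability $\prod_jV^{\nu_k}(c_{k,j})$. Eq. (6) is the union bound $1-\prod_jp_j\le\sum_j(1-p_j)$ for $p_j\in[0,1]$. In Eq. (7), the first sum is $R^l$ by definition. The second has $N(i,e)$ terms for each pair $(i,e)$, each at most $q(i,e)$. □

## C PROOF OF PROPOSITION 4.2

*Proof.* Consider two rooms in a row, followed by the goal, with $H_l=2$ and $H_h=3$. An episode has two calls, and each call consists of one action. Each room has one ordinary state and one sub-goal. The sub-goal of the first room leads to the second room, and that of the second room leads to the goal. There are two actions:

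- Action $a$ always completes the current sub-goal.
- Action $b$ completes it with probability $1-\varepsilon$ in the first room, and never in the second. On failure, the agent stays where it is.

Assumptions 1–3 hold, $V_h^*(s_1)=1$, and $q\equiv0$, so $\Gamma=0$.

Let $\mathfrak B$ report $\tilde V_k\equiv1$, which is always optimistic. For each sub-goal, it plays $b$ in its first $K$ low-level episodes and then runs any regret minimiser. This initial phase adds at most a constant to its long-run regret.

In the first $K$ high-level episodes the agent cannot pass the second room, so $R^h=K$. The first call is always executed and contributes $\varepsilon$ to $R^l$. The second is executed with probability $1-\varepsilon$, independently across episodes, and then contributes 1. Hence $R^l=\varepsilon K+Y$.

For $\varepsilon=1/2$, Eq. (2) fails exactly when $Y<K/2$. For odd $K$, this has probability $1/2$ by symmetry. □

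## D PROOF OF THEOREM 4.3

*Proof.* Let $Z$ be the number of episodes whose plan is not complete, and let $f_k=1-\prod_jV^{\nu_k}(c_{k,j})$. The regret of episode $k$ is always at most 1, and it is at most $f_k$ if the plan is complete, as in Eq. (5). Together with Lemma A.1, this gives

$$
R^h\le Z+\sum_kf_k,\qquad\mathbb E[Z]\le\delta. \tag{8}
$$

Fix $k$, and let $\mathbb E_k$ denote expectation given the history up to the choice of $\nu_k$ and $\mathrm{Plan}_k$. Write $x_j=1-V^{\nu_k}(c_{k,j})$, let $I_j$ indicate that $c_{k,j}$ is executed, and set $X_k=\sum_jI_jx_j$. The first failure occurs at position $j$ with conditional probability $\mathbb E_k[I_j]\,x_j$. Summing over $j$ gives the first relation below. The second is Eq. (7) restricted to the executed calls:

$$
\mathbb E_k[X_k]=f_k,\qquad\sum_kX_k\le R^l+\Gamma. \tag{9}
$$

Part (i) follows by taking expectations in Eqs. (8) and (9). In the deterministic case $X_k=f_k$, and $\mathbb P(Z\ge1)\le\delta$ by Markov's inequality, which proves part (ii).

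For part (iii), we first bound the second moment:

$$
\mathbb E_k[X_k^2]\le2\sum_jx_j\sum_{m\ge j}\mathbb E_k[I_m]\,x_m\le2\sum_jx_j\,\mathbb E_k[I_j]=2f_k. \tag{10}
$$

The first inequality uses $I_jI_m=I_m$ for $m\ge j$. For the second, the inner sum is the probability that the first failure occurs at position $j$ or later, and this event requires call $j$ to be executed.

Since $\exp(-y)\le1-y+y^2/2$ for $y\ge0$, Eqs. (9) and (10) give

$$
\mathbb E_k[\exp(-\lambda X_k)]\le1-\lambda(1-\lambda)f_k\le\exp\big(-\lambda(1-\lambda)f_k\big).
$$

Conditioning successively for $k=K,\dots,1$, we obtain

$$
\mathbb E\Big[\exp\Big(\lambda(1-\lambda)\sum_kf_k-\lambda\sum_kX_k\Big)\Big]\le1.
$$

By Markov's inequality, with probability at least $1-\delta/2$,

$$
\sum_kf_k\le\frac{\sum_kX_k}{1-\lambda}+\frac{\ln(2/\delta)}{\lambda(1-\lambda)}. \tag{11}
$$

Markov's inequality also gives $\mathbb P(Z\ge2)\le\delta/2$. So with probability at least $1-\delta$, both $Z\le1$ and Eq. (11) hold. Substituting them into Eq. (8) and using Eq. (9) proves Eq. (4). □
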